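\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\De}{\mathcal{D}_\epsilon}
\newcommand{\FT}{\mathcal{F}_\Theta}

\title{A Short Proof of the Maxmin Theorems for the Detection of Attacks Against Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the zero-sum game of Kazari, Kanellopoulos and D\'an, in which an adversary corrupts the mediator of a finite game and a victim decides when to raise an alarm. Attacks are stationary and must cause an expected loss of at least $\epsilon$ per step, where $\epsilon>0$ is fixed and smaller than the largest loss possible under the equilibrium. We give a short, self-contained proof of their two theorems, which identify the maxmin strategies as the false alarm cost $C$ tends to infinity. The proof rests on Wald's identity, a change of measure and Jensen's inequality, and uses no optimality theorem for CUSUM. It shows that the lower and upper values of the game both equal $(\epsilon/d)\log C+O(\log\log C)$, where $d$ is an explicit KL-divergence. It also extends the defender's guarantee from an exponential family of attacks to all stationary attacks that meet the loss constraint.
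\end{abstract}

\section{Introduction}
A correlated equilibrium (CE) \citep{aumann} lets the players of a game coordinate through the recommendations of a mediator. An adversary who controls the mediator can change the distribution of the recommendations and so lower a player's utility. That player would like to notice the change early, but every false alarm has a price.

\citet{kkd} modeled this conflict as a zero-sum game and proved two theorems for a large false alarm cost. The first states that an exponential tilt of the CE is asymptotically a maxmin attack. The second states that a generalized CUSUM rule asymptotically gives the defender the best guarantee, provided that the attack is an exponential tilt. Their proof invokes the saddle point theorem of \citet{ritov}, the asymptotic optimality theorem of \citet{lorden71}, the error bound of \citet{lorden73} and the information bound of \citet{lai}. It then finds the best attack through the KKT conditions of a convex program and a monotonicity lemma for the ratio of loss to KL-divergence.

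In this paper, we prove both theorems without any of these six ingredients. We fix one strategy for each player and bound directly what it guarantees. Our contributions are the following.
\begin{itemize}
\item For the adversary, we use a start time that ignores the observations: attack at once with high probability, and otherwise after a geometric wait. One application of Jensen's inequality bounds the cost of every stopping rule from below.
\item For the defender, we observe that the worst start time is either now or never. A linear inequality for the drift of one log likelihood ratio then covers all admissible attacks, so no optimization over distributions is needed.
\item The two bounds match to first order, and both theorems follow from one chain of inequalities. The second theorem then holds for all stationary attacks with expected per-step loss at least $\epsilon$, a case that \citet{kkd} leave open.
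\end{itemize}

We know of no proof of these theorems other than the original one. Closest to our argument is the work on robust change detection \citep{uvm,molloy}, in particular that of \citet{liang}. They show that CUSUM tuned to an exponential tilt asymptotically minimizes the worst-case delay under a constraint on the post-change mean. Our drift inequality adapts this idea to a delay weighted by the per-step loss. The game with a known post-change distribution is due to \citet{ritov}. The restart property of CUSUM and the separate treatment of short and long samples come from \citet{lorden71,lorden73}, and our false alarm estimate is a crude form of his, proved here in full. Combining a change of measure with Jensen's inequality is how \citet{wald} bounded expected sample sizes. Geometric priors with an initial atom go back to \citet{shiryaev}, and the effect of their tail on the delay is known from \citet{tv}. What we add is that these elementary devices, with a suitable prior, settle the whole game. For a different approach to monitoring equilibrium play, based on e-values, see \citet{gauthier}.

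Section~\ref{sec:background} collects the tools and Section~\ref{sec:problem} defines the game. Section~\ref{sec:best} states the bounds for the two players and the main results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:background}
\subsection{Correlated Equilibrium}
In a finite strategic game, a mediator draws an action profile from a known distribution and tells each player her own component. The distribution is a CE if no player gains by disobeying when all others obey. Below we only use the distribution that the CE induces on the utility of one player.

\subsection{Stopping Times and Likelihood Ratios}
For a distribution $\tau$ on a finite set $\mathcal{U}$, we write $P_\tau$ and $\E_\tau$ when $U_1,U_2,\ldots$ are i.i.d.\ with law $\tau$. Let $N$ be a stopping time with values in $\{1,2,\ldots,\infty\}$. We need two identities of \citet{wald}. First, if $\E_\tau[N]<\infty$, then for every $g:\mathcal{U}\to\mathbb{R}$,
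\begin{equation}\label{eq:wald}
\E_\tau\Big[\sum_{t=1}^N g(U_t)\Big]=\E_\tau[g(U_1)]\,\E_\tau[N],
\end{equation}
because $\{N\ge t\}$ is independent of $U_t$. Second, let $\pi$ and $\tau$ have the same support and put $L_n=\sum_{t\le n}\log(\tau(U_t)/\pi(U_t))$. Summing over the events $\{N=n\}$ gives, for every $f\ge0$,
\begin{equation}\label{eq:change}
\E_\pi[f(N);\,N<\infty]=\E_\tau[f(N)e^{-L_N};\,N<\infty].
\end{equation}
With $f=1$ and $N$ the first time at which $L_n>\mu$, this yields
\begin{equation}\label{eq:ville}
P_\pi(L_n>\mu\text{ for some }n\ge1)\le e^{-\mu}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}
The model is that of \citet{kkd}.

\subsection{Attack and Defense Model}
The victim observes her utilities $U_1,U_2,\ldots$, which lie in a finite set $\mathcal{U}\subset[0,\infty)$. The adversary chooses a start time $\nu$ and a distribution $\tau$ on $\mathcal{U}$. Given the past, $U_t$ has the equilibrium law $\pi$ if $t<\nu$ and the law $\tau$ if $t\ge\nu$. Let $u_\pi$ be the mean of $\pi$ and $u_{\min}$ the least point of its support. The loss at time $t$ is $V_t=u_\pi-U_t$, and its mean under attack is $\delta_\tau=\E_\tau[V_1]$. Throughout, we fix
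\begin{equation}\label{eq:eps}
0<\epsilon<u_\pi-u_{\min}.
\end{equation}
This is exactly the range of positive $\epsilon$ for which the parameter $\tm$ in the original theorems exists.

\subsection{Attacker-Defender Game}
\paragraph{Defender's Strategy:} The defender picks $T$ from the set $\mathcal{T}$ of all stopping times of $U_1,U_2,\ldots$.

\paragraph{Adversary's Strategy:} The adversary picks $\tau\in\De=\{\tau:\delta_\tau\ge\epsilon\}$ and $\nu\in\mathcal{V}$.\footnote{\citet{kkd} display this constraint on the expected per-step loss as a time average of the $V_t$. Their proofs use it in the form given here.} A start time belongs to $\mathcal{V}$ if $\I\{\nu=t\}$ is a measurable function of $\I\{\nu<t\}$, of $U_1,\ldots,U_{t-1}$ and of a fresh private uniform random variable $X_t$. The value $\nu=\infty$ is allowed, and $\nu_1$ denotes the constant start time $1$.

\paragraph{Cost Function:} With false alarm cost $C$, the defender pays
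\[
c(T,\nu,\tau)=C\,\I\{T<\nu\}-\sum_{t=1}^{T\wedge(\nu-1)}U_t+\sum_{t=\nu}^{T}V_t,
\]
where $\wedge$ denotes the minimum and empty sums are zero. Write $J=\E[c]$. Whether the index $t$ occurs in either sum is decided before $U_t$ is drawn. Hence, as in \eqref{eq:wald},
\begin{equation}\label{eq:J}
J(T,\nu,\tau)=C\,P(T<\nu)-u_\pi\E[T\wedge(\nu-1)]+\delta_\tau\E[(T-\nu+1)^+]
\end{equation}
whenever $\E[T\wedge(\nu-1)]<\infty$.\footnote{If $\E[(T-\nu+1)^+]=\infty$, both sides are $+\infty$. Indeed, on $\{\nu<\infty\}$ we have $\sum_{t=\nu}^TV_t\ge\frac12\delta_\tau(T-\nu+1)^+-W$, where $W=\sum_{n\ge1}\big(\frac12n\delta_\tau-\sum_{t=\nu}^{\nu+n-1}V_t\big)^+$ is integrable by Hoeffding's inequality.} This condition holds for every pair of strategies that we evaluate, so the convention used for any undefined expectations at other pairs does not matter.

\section{Best Response Characterization}\label{sec:best}
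We first define the strategies. Let
\[
\psi(\theta)=\log\E_\pi[e^{\theta V_1}],\qquad l^\theta(u)=\theta(u_\pi-u)-\psi(\theta),\qquad \tau_\theta(u)=\pi(u)e^{l^\theta(u)}.
\]
Thus $\tau_\theta$ is the distribution proportional to $\pi(u)e^{-\theta u}$, and $l^\theta$ is its log likelihood ratio against $\pi$, extended affinely to all of $\mathcal{U}$. Since $\E_\pi[V_1]=0$, Jensen's inequality gives $\psi\ge0$. Moreover, $\psi'(\theta)=\delta_{\tau_\theta}$, and $\psi''(\theta)>0$ is the variance of $\tau_\theta$. So $\psi'$ increases from $0$ to $u_\pi-u_{\min}$ on $[0,\infty)$.

\begin{definition}
Let $\tm>0$ solve $\psi'(\tm)=\epsilon$. Put $\Theta=[\tm,\infty)$ and $\FT=\{\tau_\theta:\theta\in\Theta\}\subseteq\De$, and let
\[
\tau^*=\tau_{\tm},\qquad d=D_{KL}(\tau^*\|\pi)=\tm\epsilon-\psi(\tm)>0,\qquad \kappa=\epsilon/d.
\]
\end{definition}

\begin{definition}[\citealp{lorden71}]\label{def:cusum}
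The generalized CUSUM rule with threshold $\mu$ is
\[
T^*(\mu)=\inf\Big\{n\ge1:\ \sum_{t=k}^n l^\theta(U_t)>\mu\ \text{ for some }1\le k\le n\text{ and }\theta\in\Theta\Big\}.
\]
\end{definition}

\begin{definition}\label{def:nu}
For $C>e$, put $q=1/\log C$. The start time $\nu^*(C)\in\mathcal{V}$ depends only on the private variables $X_t$ and satisfies
\[
P(\nu^*(C)>t)=qe^{-qt},\qquad t=1,2,\ldots.
\]
That is, the attack starts with probability $1-qe^{-q}$ at time $1$, and with conditional probability $1-e^{-q}$ at each later time.
\end{definition}

Informally, $\kappa$ is the loss per unit of evidence. No admissible attack causes more than $\kappa$ units of expected loss per unit of drift of $l^{\tm}$. On the other hand, the small chance that $\nu^*(C)$ has not yet arrived forces the defender to collect about $\log C$ units of evidence. The next three propositions make this precise.

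\subsection{The Defender's Strategy}
We begin with the behavior of $T^*(\mu)$ under an immediate attack and under no attack.

\begin{proposition}\label{prop:est}
For every $\mu\ge0$ and $\tau\in\De$,
\begin{gather}
\delta_\tau\E_\tau[T^*(\mu)]\le\kappa(\mu+\tm u_\pi),\label{eq:impact}\\
\frac{e^\mu}{2(1+\mu/d)}\le\E_\pi[T^*(\mu)]<\infty.\label{eq:arl}
\end{gather}
\end{proposition}

No other start time does better for the adversary than the better of these two.

\begin{proposition}\label{prop:now}
Let $T=T^*(\mu)$ with $\mu\ge0$. For every $\nu\in\mathcal{V}$ and $\tau\in\De$,
\[
J(T,\nu,\tau)\le\max\big\{C-u_\pi\E_\pi[T],\ \delta_\tau\E_\tau[T]\big\}.
\]
\end{proposition}

The threshold of \citet{kkd} makes the two entries equal at $\tau=\tau^*$. That is, it solves $F(\mu)=C$, where
\[
F(\mu)=u_\pi\E_\pi[T^*(\mu)]+\epsilon\,\E_{\tau^*}[T^*(\mu)].
\]
The function $F$ is nondecreasing, and by Proposition~\ref{prop:est} it is finite and unbounded. It may have jumps, because the observations are discrete. For $C>F(1)$, we therefore let $\mu(C)$ be any number with
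\begin{equation}\label{eq:mu}
F(\mu(C)-1)\le C\le F(\mu(C)).
\end{equation}
Every solution of $F(\mu)=C$ qualifies. So does the least integer with $F(\mu)\ge C$, which always exists. In all cases $\mu(C)>1$.

\subsection{Adversarial Strategy}
The following bound holds for every stopping rule, with no constraint on its false alarm rate.

\begin{proposition}\label{prop:lower}
Let $C>e$, $q=1/\log C$ and $a=(1-q)\epsilon/(d+q)$. For every $T\in\mathcal{T}$,
\[
J(T,\nu^*(C),\tau^*)\ge a\log(Cq/a)-u_\pi .
\]
\end{proposition}

\subsection{Main Results}
In both theorems, $\pi$ and $\epsilon$ are fixed and satisfy \eqref{eq:eps}, $\mu(C)$ satisfies \eqref{eq:mu}, and $C\to\infty$. The implied constants depend only on $\pi$ and $\epsilon$.

\begin{theorem}\label{th:adv}
With $\nu^*(C)$ as in Definition~\ref{def:nu},
\[
\sup_{\tau\in\De}\ \sup_{\nu\in\mathcal{V}}\ \inf_{T\in\mathcal{T}}J(T,\nu,\tau)\ \sim\ J\big(T^*(\mu(C)),\nu^*(C),\tau_{\tm}\big),
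\]
and both sides equal $\kappa\log C+O(\log\log C)$.
\end{theorem}

\begin{theorem}\label{th:def}
For $\mathcal{D}=\FT$, and also for $\mathcal{D}=\De$,
\[
\inf_{T\in\mathcal{T}}\ \sup_{\nu\in\mathcal{V}}\ \sup_{\tau\in\mathcal{D}}J(T,\nu,\tau)\ \sim\ J\big(T^*(\mu(C)),\nu_1,\tau_{\tm}\big).
\]
Both sides, as well as $\sup_{\nu\in\mathcal{V}}\sup_{\tau\in\mathcal{D}}J(T^*(\mu(C)),\nu,\tau)$, equal $\kappa\log C+O(\log\log C)$.
\end{theorem}

The two asymptotic equivalences, with $\mathcal{D}=\FT$ in the second, are Theorems 1 and 2 of \citet{kkd}. Those authors caution that an adversary who knows the detector might profit from an attack in $\De\setminus\FT$. The case $\mathcal{D}=\De$ shows that any such profit is $O(\log\log C)$.

\begin{remark}
The definition of $T^*$ in \citet{kkd} is printed with $k>1$, while their algorithm uses $k\ge1$, as we do. The theorems hold under either reading. Skipping the first observation increases each $\E_\tau[T^*(\mu)]$ by one, which adds at most $u_\pi$ to the bound \eqref{eq:impact} and preserves \eqref{eq:arl}. The proofs of Proposition~\ref{prop:now} and of the theorems then apply as written.
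\end{remark}

\begin{remark}
The proofs also apply if $\Theta$ is replaced by $\{\tm\}$ in Definition~\ref{def:cusum}. Hence the ordinary CUSUM rule \citep{page} for $\tau^*$ against $\pi$, with its own threshold chosen by \eqref{eq:mu}, has the same asymptotic guarantee.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We derived the two maxmin theorems of \citet{kkd} from a lower bound for one attack and an upper bound for one detector. The exact saddle point for a fixed attack distribution is not needed, because a start time that ignores the observations is already optimal to first order. The argument also shows that the generalized CUSUM rule is asymptotically minmax over all stationary attacks with expected per-step loss at least $\epsilon$. We did not try to optimize the $O(\log\log C)$ error term.

\appendix
\section{Proofs of the Propositions and Theorems}
Write $S_n=V_1+\dots+V_n$, $L_n^\theta=\sum_{t\le n}l^\theta(U_t)=\theta S_n-n\psi(\theta)$ and $L_n=L_n^{\tm}$.

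\subsection{Proof of Proposition~\ref{prop:est}}
Let $T=T^*(\mu)$.

\emph{Immediate attack.} Since $\psi\ge0$ and $\delta_\tau\ge\epsilon$, the drift of $L_n$ satisfies
\[
\E_\tau[L_1]=\tm\delta_\tau-\psi(\tm)\ge\frac{\delta_\tau}{\epsilon}\big(\tm\epsilon-\psi(\tm)\big)=\frac{\delta_\tau}{\kappa}.
\]
We have $L_n\le\mu$ for $0\le n<T$, and each increment is at most $\tm u_\pi$. Hence $L_{T\wedge n}\le\mu+\tm u_\pi$. Applying \eqref{eq:wald} to $T\wedge n$ and letting $n\to\infty$ gives \eqref{eq:impact}.

\emph{No attack.} Let $A_n=\bigcup_{\theta\in\Theta}\{L_n^\theta>\mu\}$. Each event in this union has the form $\{S_n>s\}$, and $S_n$ takes finitely many values, so $A_n$ equals one of them. As $\E_\pi[e^{L_n^\theta}]=1$, Markov's inequality gives $P_\pi(A_n)\le e^{-\mu}$.

For $n\ge\mu/d$ we have $A_n=\{L_n>\mu\}$. Indeed, $L_n=nd+\tm(S_n-n\epsilon)$, so $L_n\le\mu$ forces $S_n\le n\epsilon$. Then $\partial_\theta L_n^\theta=S_n-n\psi'(\theta)\le0$ on $\Theta$, and so $L_n^\theta\le L_n\le\mu$ for all $\theta\in\Theta$. Using \eqref{eq:ville} for all these $n$ together, and the preceding bound for each smaller $n$, we get
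\[
P_\pi\Big(\bigcup_{n\ge1}A_n\Big)\le\beta:=(1+\mu/d)e^{-\mu}.
\]
A union bound over the index $k$ in Definition~\ref{def:cusum} gives $P_\pi(T\le x)\le\beta x$ for all $x\ge0$. Therefore $\E_\pi[T]\ge\int_0^{1/\beta}(1-\beta x)\,dx=1/(2\beta)$.

Finally, $l^{\tm}(u_{\min})>d$ by \eqref{eq:eps}, so a run of $r>\mu/d$ values $u_{\min}$ triggers the alarm. Considering disjoint blocks of length $r$ gives $\E_\pi[T]\le r\,\pi(u_{\min})^{-r}<\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:now}}
Put $p=P(T\ge\nu)$ and $m=\E[T\wedge(\nu-1)]$. Both are determined by what happens before the attack, so they do not depend on $\tau$. We may thus compute them with $\tau=\pi$, in which case all observations are i.i.d.\ with law $\pi$. In particular, $m\le\E_\pi[T]<\infty$.

Discarding the first $j$ observations can only postpone the alarm, so $T-j$ is at most the value of the same rule applied to $U_{j+1},U_{j+2},\ldots$. Conditionally on the event $\{\nu=j+1\le T\}$, this sequence is i.i.d.\ with law $\tau$. Summing over $j\ge0$ yields
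\begin{equation}\label{eq:restart}
\E[(T-\nu+1)^+]\le p\,\E_\tau[T].
\end{equation}
This argument is also valid for $\tau=\pi$, where \eqref{eq:restart} reads $\E_\pi[T]-m\le p\,\E_\pi[T]$. Hence $m\ge(1-p)\E_\pi[T]$. Substituting this and \eqref{eq:restart} into \eqref{eq:J}, we obtain
\[
J(T,\nu,\tau)\le(1-p)\big(C-u_\pi\E_\pi[T]\big)+p\,\delta_\tau\E_\tau[T],
\]
which is at most the stated maximum. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $\nu=\nu^*(C)$ and $x=\E_{\tau^*}[T]$. We bound the three terms of \eqref{eq:J}. Definition~\ref{def:nu} gives
\[
\E[T\wedge(\nu-1)]\le\sum_{t\ge1}qe^{-qt}\le1,\qquad
\E[(T-\nu+1)^+]\ge P(\nu=1)\,x\ge(1-q)x.
\]
If $x=\infty$, then $J=\infty$ and we are done. Otherwise $\E_{\tau^*}[L_T]=xd$ by \eqref{eq:wald}, so \eqref{eq:change} and Jensen's inequality give
\[
P(T<\nu)=\sum_{t\ge1}qe^{-qt}P_\pi(T=t)=q\,\E_{\tau^*}\big[e^{-qT-L_T}\big]\ge qe^{-(d+q)x}.
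\]
With $y=(d+q)x$, we conclude that
\[
J(T,\nu,\tau^*)\ge Cqe^{-y}+ay-u_\pi\ge a\log(Cq/a)-u_\pi,
\]
where the last step is $e^z\ge z$ at $z=\log(Cq/a)-y$. \qed

\subsection{Proof of Theorems~\ref{th:adv} and~\ref{th:def}}
Write $\mu=\mu(C)$, $T_C=T^*(\mu)$ and $\nu^*=\nu^*(C)$. The left inequality in \eqref{eq:mu}, together with \eqref{eq:arl} at $\mu-1$, gives $u_\pi e^{\mu-1}\le2C(1+\mu/d)$. Hence $\mu=O(\log C)$, and then
\begin{equation}\label{eq:mubound}
\mu\le\log C+\log\log C+O(1).
\end{equation}
The right inequality in \eqref{eq:mu} says that
\begin{equation}\label{eq:balance}
C-u_\pi\E_\pi[T_C]\le\epsilon\,\E_{\tau^*}[T_C]=J(T_C,\nu_1,\tau^*).
\end{equation}
We now have the chain
\begin{align*}
\kappa(\log C-\log\log C)-O(1)
&\le\inf_{T\in\mathcal{T}}J(T,\nu^*,\tau^*)\\
&\le J(T_C,\nu^*,\tau^*)\\
&\le J(T_C,\nu_1,\tau^*)\\
&\le\sup_{\nu\in\mathcal{V}}\sup_{\tau\in\De}J(T_C,\nu,\tau)\\
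&\le\kappa(\log C+\log\log C)+O(1).
\end{align*}
The first inequality is Proposition~\ref{prop:lower}, since $a=\kappa+O(1/\log C)$. The second and fourth are immediate. The third follows from Proposition~\ref{prop:now} and \eqref{eq:balance}. For the fifth, \eqref{eq:balance} and \eqref{eq:impact} bound both entries of the maximum in Proposition~\ref{prop:now} by $\kappa(\mu+\tm u_\pi)$, and \eqref{eq:mubound} applies.

Finally, let $\mathcal{D}$ be $\FT$ or $\De$, so that $\tau^*\in\mathcal{D}\subseteq\De$. In the game with attacks restricted to $\mathcal{D}$, the adversary can play $(\nu^*,\tau^*)$ and the defender can play $T_C$. Its sup-inf value, its inf-sup value and the worst-case cost of $T_C$ therefore all lie between the infimum and the supremum in the chain. Thus every quantity in the two theorems equals $\kappa\log C+O(\log\log C)$. Since $\kappa>0$, the asymptotic equivalences follow. \qed

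\end{document}
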